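\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\Shr}{\mathbf{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ts}{\theta^\star}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\hsig}{\widehat{\sigma}}
\newcommand{\spr}{\mathsf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{High dimensional inference from stochastic gradients\\ without structural assumptions on the Hessian}
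\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing confidence intervals for general sparse $M$-estimation require a sparse or $\ell_1$-bounded inverse Hessian, in addition to a sparse parameter. We show that this requirement is unnecessary. For a smooth, well conditioned population risk with an $s$-sparse minimizer in dimension $p\ge n$, we construct asymptotically exact intervals of length $O(n^{-1/2})$ whenever $s\log p=o(\sqrt n)$. This sparsity condition is necessary even in the Gaussian linear model. The model may be misspecified, and the gradients need only three moments. The procedure makes one pass over the data, evaluates at most two gradients per observation, and stores $O(p)$ numbers. It rests on a new stochastic solver, which returns the exact minimizer of the \emph{population} problem after a linear perturbation of $\ell_\infty$ norm $O(\sqrt{\log p/n})$, whether or not the problem is sparse. For least squares, it suffices that either the parameter or one column of the inverse Hessian is sparse; the other may be dense. We also give nearly matching bounds on the optimal asymptotic variance for every well conditioned Gaussian design, and we extend the intervals to time series.
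\end{abstract}

\section{Introduction}

Consider a risk $f(\theta)=\E[\ell(X;\theta)]$ on $\R^p$, with minimizer $\ts$ and Hessian $H=\nabla^2f(\ts)$. A confidence interval for $\ts_j$ is usually built from a Newton step, so it requires the direction $H^{-1}e_j$. When $p\gg n$, sparsity of $\ts$ makes point estimation possible, but it says nothing about this direction.

The theory for general losses therefore makes a second assumption: $H^{-1}e_j$ is sparse, or small in $\ell_1$ norm \cite{vdG14,NL17,NNLL18}. This assumption is hard to interpret outside linear models, where $H$ depends on $\ts$ \cite{XNL23}. It can be avoided in regression models with a correctly specified conditional mean, by conditioning on the design \cite{JM14,AIW18,CGM23}. That argument is not available for a general risk, for a misspecified regression, or for an autoregression.

Li, Kyrillidis, Liu and Caramanis \cite{LKLC18} proposed to compute the Newton step from differences of stochastic gradients, in $O(p)$ memory. Their high dimensional guarantee covers Gaussian linear regression with a sparse, diagonally dominant covariance. It needs $n\gg s^3\log^2p$ in the worst case, and many passes over the data. We ask how much of this is needed. Our answer is that a general smooth risk, accessed through one pass of stochastic gradients, admits inference at the same rate as the Gaussian linear model with unlimited computation.

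The results are as follows; Section~\ref{sec:related} compares them with earlier work.
\begin{itemize}
\item We give a solver whose output exactly minimizes the $\ell_1$-penalized population risk, up to a linear term of $\ell_\infty$ norm $O(\sqrt{\log p/n})$ (Theorem~\ref{thm:solver}). In particular it finds a bounded vector $m$ with $\|Hm-e_j\|_\infty\lesssim\sqrt{\log p/n}$, even when $H^{-1}e_j$ cannot be estimated consistently.
\item For sparse $M$-estimation, we estimate any linear functional at the optimal rate $n^{-1/2}+s\log p/n$. The studentized estimate of a coordinate is within $O(s\log p/\sqrt n)$ of a standard normal (Theorem~\ref{thm:main}). The matrix $H$ is restricted only through its eigenvalues.
\item For least squares, $s$ can be replaced by the smaller of the sparsities of $\ts$ and $H^{-1}e_j$ (Theorem~\ref{thm:ls}). In contrast, the de-biased LASSO can have error $n^{-0.01}$ under our assumptions, even when $\ts=0$ (Proposition~\ref{prop:fail}).
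\item In correctly specified likelihood models our asymptotic variance never exceeds $(H^{-1})_{jj}$, and it can be smaller. We prove a nearly matching lower bound for Gaussian designs (Theorem~\ref{thm:eff}).
\item The intervals extend to geometrically mixing time series under the same sparsity condition (Corollary~\ref{cor:ts}).
\end{itemize}

\section{High dimensional $M$-estimation}\label{sec:m}

We observe i.i.d.\ data $X_1,\dots,X_n$, and the target is $\ip{v}{\ts}$ for a given unit vector $v$. Let $G=\Cov(\nabla\ell(X;\ts))$. We assume that $\nabla f(\ts)=0$ and $\|\ts\|_2\le r$. The following conditions are imposed for all unit vectors $u$ and all $\theta,\theta'$ of Euclidean norm at most $r+1$.
\begin{itemize}
\item[(A1)] \emph{Population risk.} $f$ is twice continuously differentiable, $\nabla f(\theta)=\E[\nabla\ell(X;\theta)]$, and
\[
\alpha I\preceq\nabla^2f(\theta)\preceq\beta I,\qquad \|\nabla^2f(\theta)-H\|_2\le\gamma\|\theta-\ts\|_2 .
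\]
\item[(A2)] \emph{Moments.} $\|\ip{u}{\nabla\ell(X;\ts)}\|_{L^3}\le\sigma$ and $\|\ip{u}{\nabla\ell(X;\theta)-\nabla\ell(X;\theta')}\|_{L^3}\le\sigma\|\theta-\theta'\|_2$.
\item[(A3)] \emph{Non-degeneracy.} $G\succeq\nu^2I$.
\end{itemize}
For example, (A1) and (A2) hold for the squared and logistic losses if $\E[xx^\top]\succeq cI$ and the response and all $\ip{u}{x}$ have bounded sixth moments. No model for the response is needed.

We enlarge $\beta$ if necessary so that $\kappa=\beta/\alpha\ge2$. The symbol $\lesssim$ hides constants depending only on $\alpha,\beta,\gamma,\sigma,\nu,r$. The bounds $\alpha,\beta,\sigma,r$ are inputs to our algorithms, but the sparsity is not. We set $L=3\log(np)$, so that $L\asymp\log p$ when $p\ge n$. Following \cite{ZZ14}, we measure sparsity by
\[
\spr(\theta)=\sum_{j=1}^p\min\Big\{1,\ |\theta_j|\sqrt{n/L}\Big\}\ \le\ \|\theta\|_0 .
\]

\subsection{Solving the population problem with thresholded gradient differences}

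The same solver will produce the point estimate and the Newton direction, so we describe it for a generic objective $F$. Let $\cC$ be a closed Euclidean ball centered at $0$, on which $\alpha I\preceq\nabla^2F\preceq\beta I$. Let $g(w;X)$ be an unbiased estimate of $\nabla F(w)$ such that, for unit $u$ and $w,w'\in\cC$,
\begin{equation}\label{eq:oracle}
\|\ip{u}{g(0;X)}\|_{L^2}\le\sigma_0,\qquad \|\ip{u}{g(w;X)-g(w';X)}\|_{L^2}\le\sigma\|w-w'\|_2 .
\end{equation}
We write $\Shr_\tau$ for coordinatewise soft thresholding at level $\tau$, and $\Pi_\cC$ for projection onto $\cC$.

\begin{algorithm}[h]
\caption{Proximal descent with thresholded gradient differences}\label{alg:solver}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stochastic gradient $g$, ball $\cC$, penalty $\mu\ge0$, sample budget $n_1$
\STATE $\lambda\gets\sqrt{L/n_1}$, \ $\rho\gets1-1/\kappa$, \ $K\gets\lfloor\log(1/\lambda)/\log(1/\rho)\rfloor$, \ $w_0\gets0$, \ $u_{-1}\gets0$
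\FOR{$k=0$ to $K$}
\IF{$k=0$}
\STATE $d_0\gets0$, \ $a_0\gets\sigma_0$, \ $Y_0(X):=g(0;X)$
\ELSE
\STATE $d_k\gets w_k-w_{k-1}$, \ $a_k\gets\sigma\|d_k\|_2$, \ $Y_k(X):=g(w_k;X)-g(w_{k-1};X)$
\ENDIF
\STATE $B_k\gets\lfloor\rho^kn_1/\kappa\rfloor$, \ $\tau_k\gets3\beta^{-1}a_k\sqrt{L/B_k}$
\STATE $D_k\gets$ mean of $Y_k(X)$ over the next $B_k$ observations, each coordinate first clipped at $\pm a_k\sqrt{B_k/L}$
\STATE $u_k\gets u_{k-1}+\Shr_{\tau_k}(d_k-D_k/\beta)$
\STATE $w_{k+1}\gets\Pi_\cC\,\Shr_{\mu/\beta}(u_k)$
\ENDFOR
\STATE \textbf{Return} $w_{K+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
Let $n_1\ge\max\{L,\kappa^2\}$ and $C_0=35\sqrt\kappa\,\sigma\sigma_0/\alpha$. Algorithm~\ref{alg:solver} reads at most $n_1$ observations. With probability at least $1-2pn_1e^{-L}$, its output equals
\begin{equation}\label{eq:backward}
\argmin_{w\in\cC}\ F(w)-\ip{\xi}{w}+\mu\|w\|_1\qquad\text{for some $\xi$ with }\ \|\xi\|_\infty\le C_0\lambda .
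\end{equation}
\end{theorem}

The objective in \eqref{eq:backward} is the population objective, and no sparsity is assumed. Without sparsity, about $\lambda^{-2}$ coordinates can be active. Noise of size $\lambda$ in each of them then amounts to a Euclidean error of constant order, so a bound on the distance to the solution would be useless.

The algorithm avoids such a bound. The vector $u_k$ tracks the noiseless gradient step $w_k-\nabla F(w_k)/\beta$ through its increments, and each increment is soft thresholded at its own noise level. A thresholded increment is \emph{never longer} than the true one. The steps therefore contract at the noiseless rate $\rho$, and the thresholds shrink with them. All sampling and thresholding errors end up in $\xi$, where only their $\ell_\infty$ norm matters.

\subsection{Statistical inference with one approximate Newton step}

From now on $\sigma_0=\max\{1,\sigma(1+r)\}$ and $\mu_0=2C_0\lambda$. The \emph{default tuning} of Algorithm~\ref{alg:inf} is $n_1=\lfloor n/3\rfloor$ and $\mu=\mu_0$.

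\begin{algorithm}[h]
\caption{High dimensional $M$-estimation inference in one pass}\label{alg:inf}
\begin{algorithmic}[1]
\STATE \textbf{Input:} unit vector $v$, budget $n_1$ with $\max\{L,\kappa^2\}\le n_1\le n/3$, penalty $\mu\ge\mu_0$
\STATE \emph{Point estimate.} On the first $n_1$ observations, run Algorithm~\ref{alg:solver} with $g=\nabla\ell$, radius $r$ and penalty $\mu_0$. Call the output $\htheta$.
\STATE \emph{Direction.} On the next $n_1$ observations, run Algorithm~\ref{alg:solver} with radius $2/\alpha$, penalty $\mu$ and
\[
g(m;X)=h^{-1}\big[\nabla\ell(X;\htheta+hm)-\nabla\ell(X;\htheta)\big]-v,\qquad h=\alpha\lambda/2 .
\]
Call the output $\mh$.
\STATE \emph{Newton step.} On the last $N=n-2n_1$ observations, compute the sample mean $\hpsi$ and the sample variance $\hsig^2$ of $\ip{v}{\htheta}-\ip{\mh}{\nabla\ell(X_i;\htheta)}$.
\STATE \textbf{Return} the interval $\hpsi\pm z\,\hsig/\sqrt N$, where $z$ is the desired normal quantile.
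\end{algorithmic}
\end{algorithm}

Each observation is read once and costs at most two gradient evaluations and $O(p)$ further operations. The algorithm stores $O(p)$ numbers for each functional $v$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $\spr(\ts)\le s$, where $s\ge1$. Let $\mathcal F$ be generated by the first $2n_1$ observations. With probability at least $1-2(np)^{-2}$,
\begin{equation}\label{eq:bias}
\big|\E[\hpsi\mid\mathcal F]-\ip{v}{\ts}\big|\lesssim s\lambda\mu,\qquad \Var(\hpsi\mid\mathcal F)\lesssim\frac1n .
\end{equation}
If (A3) also holds and $v=e_j$, then
\begin{equation}\label{eq:be}
\sup_{t\in\R}\Big|\Prob\Big(\frac{\sqrt N(\hpsi-\ts_j)}{\hsig}\le t\Big)-\Phi(t)\Big|\lesssim\sqrt n\,s\lambda\mu ,
\end{equation}
where $\Phi$ is the standard normal distribution function. With the default tuning, the bias is $O(sL/n)$ and the right side of \eqref{eq:be} is $O(sL/\sqrt n)$.
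\end{theorem}

Thus the interval has length $O_P(n^{-1/2})$ and asymptotically exact coverage when $sL=o(\sqrt n)$, uniformly over all problems satisfying the assumptions. The direction $\mh$ need not be close to $H^{-1}v$. Only the population residual $H\mh-v$ enters the bias.

A slightly larger penalty removes the cost of sample splitting and gives a deterministic influence function. Define
\[
m_\mu=\argmin_{m\in\R^p}\ \tfrac12m^\top Hm-\ip{v}{m}+\mu\|m\|_1,\qquad V(\mu)=m_\mu^\top Hm_\mu .
\]

\begin{corollary}\label{cor:linear}
Consider a sequence of problems satisfying (A1) and (A2) with fixed constants, with $\spr(\ts)\le s$ and $sL=o(\sqrt n)$. Choose $\mu$ with $\sqrt{L/n}\ll\mu\ll1/(s\sqrt L)$. Let $n_1/n\to0$ slowly enough that $\lambda=o(\mu)$ and $\sqrt n\,s\lambda\mu\to0$. Then
\[
\sqrt n\big(\hpsi-\ip{v}{\ts}\big)=-\frac1{\sqrt n}\sum_{i=1}^n\ip{m_\mu}{\nabla\ell(X_i;\ts)}+o_P(1),\qquad \hsig^2=m_\mu^\top Gm_\mu+o_P(1).
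\]
If $G=H$, as in a correctly specified likelihood model, the asymptotic variance is
\begin{equation}\label{eq:V}
V(\mu)=\min\{m^\top Hm:\ \|Hm-v\|_\infty\le\mu\}\ \le\ v^\top H^{-1}v .
\end{equation}
\end{corollary}

\section{High dimensional linear regression}\label{sec:ls}

Let $X=(x,y)$ and $\ell(X;\theta)=\frac12(y-\ip{x}{\theta})^2$. Then $H=\E[xx^\top]$, and $\ts$ gives the best linear predictor. We do not assume that $\E[y\mid x]$ is linear.

\paragraph{The de-biased LASSO can fail.}
Let $\mathbf X$ be the design matrix, $\mathbf X_1$ its first column, and $\mathbf y$ the response vector. The estimator of \cite{ZZ14,vdG14} is
\[
\htheta^{\mathrm d}_1=\widetilde\theta_1+\ip{\mathbf r}{\mathbf y-\mathbf X\widetilde\theta}\big/\ip{\mathbf r}{\mathbf X_1}.
\]
Here $\widetilde\theta$ is the LASSO, and $\mathbf r$ is the residual of a LASSO regression of $\mathbf X_1$ on the other columns. Both use the penalty $A\sqrt{\log p/n}$, for a sufficiently large constant $A$. For this estimator, a condition on $H^{-1}$ really is needed.

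\begin{proposition}\label{prop:fail}
For every $\varepsilon\in(0,\frac12)$ there are sub-Gaussian distributions with $p=n^2$ and $\ts=0$, satisfying (A1)--(A3) with absolute constants, for which $n^{\varepsilon}\,\htheta^{\mathrm d}_1\to1$ in probability.
\end{proposition}

\paragraph{Either vector may be dense.}
For a quadratic risk, the first two steps of Algorithm~\ref{alg:inf} play symmetric roles. This gives a stronger guarantee.

\begin{theorem}\label{thm:ls}
For least squares, assume (A1), (A2) and $r\ge2\kappa\|\ts\|_2$, and use the default tuning. Then \eqref{eq:bias} holds for every $s\ge1$ such that
\[
\min\{\spr(\ts),\ \spr(H^{-1}v)\}\le s .
\]
So does \eqref{eq:be}, if $v=e_j$ and $\Cov(\nabla\ell(X;\theta))\succeq\nu^2I$ for all $\theta$.
\end{theorem}

The last condition holds if $\Var(y\mid x)\ge\nu^2/\alpha$. The algorithm is not told which of the two vectors is sparse.

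As an illustration, take the model of \cite{LKLC18}. There $H$ has at most $b$ nonzero entries per row and is diagonally dominant with margin $D$. Let $b$ and $D<\beta$ be fixed, and put $q=1-D/\beta$. The first $i$ terms of the Neumann series for $H^{-1}e_j$ are supported on at most $b^i$ coordinates, and the remainder has $\ell_1$ norm at most $q^i/D$. Optimizing over $i$ gives $\spr(H^{-1}e_j)=O((n/L)^{(1-c)/2})$, with $c=\log(1/q)/\log(b/q)>0$. If $\log p=n^{o(1)}$, our intervals are therefore valid in that model with no sparsity condition on $\ts$.

\paragraph{Optimal rate.}
The rates in Theorems~\ref{thm:main} and~\ref{thm:ls} cannot be improved. This lower bound is known \cite{CG17,JM18}; we include a short proof for completeness.

\begin{proposition}\label{prop:lower}
Let $p$ exceed an absolute constant, $2\le s\le p^{1/3}$ and $s\log p\le n$. For every estimator $T$ there is a Gaussian linear model, satisfying (A1)--(A3) with absolute constants and with both $\ts$ and $H^{-1}e_1$ $s$-sparse, in which $|T-\ts_1|\gtrsim n^{-1/2}+s\log p/n$ with probability at least $1/4$.
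\end{proposition}

\paragraph{Optimal variance.}
The next result shows that $V$ describes the best attainable variance, even for an estimator that knows $H$.

\begin{theorem}\label{thm:eff}
Let $x\sim\Norm(0,H)$ with $\alpha I\preceq H\preceq\beta I$, and $y\mid x\sim\Norm(\ip{x}{\theta},1)$. Let $v=e_j$, $sL=o(\sqrt n)$ and $\mu'\le1/2$. Suppose that either
\begin{itemize}
\item[(a)] $\Theta=\{\theta:\|\theta\|_2\le1,\ \spr(\theta)\le s\}$ and $\mu's\sqrt L\to\infty$, or
\item[(b)] $\Theta=\{\theta:\|\theta\|_2\le1,\ \|\theta\|_0\le s\}$ and $\mu's\to\infty$.
\end{itemize}
Then for every sequence of estimators $T_n$ and every $c>0$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\ \Prob_\theta\Big(\sqrt n\,|T_n-\theta_j|>c\sqrt{V(\mu')}\Big)\ge2\Phi(-c).
\]
\end{theorem}

In case (a), put $\mu_*=1/(s\sqrt L)$. The variance $V(\mu)$ is attainable for $\mu\ll\mu_*$, and $V(\mu')$ cannot be beaten for $\mu'\gg\mu_*$. The two bounds agree whenever $V(\mu_*/C)-V(C\mu_*)\to0$ for every fixed $C$. Since $V$ is monotone and at most $1/\alpha$, it can drop by more than $\varepsilon$ across at most $1/(\alpha\varepsilon)$ disjoint windows. We do not determine the exact constant when $V$ drops at the scale $\mu_*$. In case (b), a further factor $\sqrt L$ separates the arguments of $V$ in the two bounds.

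\section{Time series analysis}\label{sec:ts}

The proof of Theorem~\ref{thm:main} never conditions on the design, so it adapts to dependent data, including regressions on lagged responses. Let $(X_i)$ be strictly stationary and absolutely regular, with coefficients $\beta_{\mathrm{mix}}(i)\le c_1e^{-c_2i}$. Assume (A1) and (A2) for the marginal law, and (A3) for the long-run covariance of $\nabla\ell(X_i;\ts)$.

Put $q=\lceil2c_2^{-1}\log n\rceil$. We make three changes to the algorithms.
\begin{itemize}
\item Skip $q$ observations before each batch.
\item Divide the clipping level by $q$. Multiply $\tau_k$ and $C_0$ by a large constant depending on $c_1,c_2$.
\item In the Newton step, use blocks of $q^2$ consecutive observations, each preceded by a gap of length $q$. Let $\hpsi$ and $\hsig^2$ be the sample mean and variance of the $N'$ block averages.
\end{itemize}

\begin{corollary}\label{cor:ts}
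Let $v=e_j$, $\spr(\ts)\le s$ and $sL=o(\sqrt n)$, where $s\ge1$. With these changes and the default tuning, $\sqrt{N'}(\hpsi-\ts_j)/\hsig$ converges weakly to $\Norm(0,1)$, and $\hsig/\sqrt{N'}=O_P(n^{-1/2})$.
\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{High dimensional $M$-estimation.}
De-biasing by one Newton step was introduced in \cite{ZZ14,vdG14,JM14}. Its extensions to general losses and estimating equations \cite{vdG14,NL17,NNLL18}, and to misspecified linear models \cite{BvdG15}, restrict the relevant column of $H^{-1}$. Cross-fitting \cite{CCD18} allows the two sparsities to be traded against each other, but still requires a consistent estimate of the direction. Xia, Nan and Li \cite{XNL23} drop the restriction when $p<n$.

Javanmard and Montanari \cite{JM14} need no such restriction in the linear model. They solve the sample version of \eqref{eq:V}, and use the fact that the noise is centered given the design. The same principle underlies \cite{AIW18,GRHC21,CGM23}. To our knowledge, Theorem~\ref{thm:main} is the first result that reaches $s\log p=o(\sqrt n)$ with neither structure on $H^{-1}$ nor a conditional moment restriction, even among procedures with unlimited computation. It does not cover losses with discontinuous gradients, such as the quantile loss.

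For $p<n$ without sparsity, recent work reduces the bias by the jackknife or by higher-order corrections \cite{LSMDW24,CK26}. Proposition~\ref{prop:fail} reproduces, inside the nodewise LASSO, the many-covariates bias that such methods address.

\paragraph{High dimensional linear regression.}
Conditions on the smaller of the two sparsities appear in \cite{JM18,BZ22}, for Gaussian designs and a consistently estimable $\ts$. Dense $\ts$ is treated in \cite{ZB18,BFZ22} under models for the design. Related results for treatment effects and approximately sparse models are in \cite{BWZ19,BCNZ19,LWW23}. Theorem~\ref{thm:ls} allows either vector to be dense and uses only moment conditions.

Jankov\'a and van de Geer \cite{JvdG18} proved that $(H^{-1})_{jj}$ is the efficient variance when $H^{-1}e_j$ is sufficiently sparse. Van de Geer \cite{vdG19} discovered that sparse approximations of a dense column can give a smaller variance, and proved efficiency in special cases. Corollary~\ref{cor:linear} and Theorem~\ref{thm:eff} develop that observation for every well conditioned, unknown $H$.

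\paragraph{Stochastic gradient methods.}
The use of gradient differences for inference follows \cite{LKLC18}. Earlier one-pass high dimensional intervals \cite{CLTZ20,HLLH24} assume a sparse inverse covariance. Recent results on SGD in growing dimension \cite{ABG25} and on Hessian-free covariance estimation \cite{WZLW26} concern $p<n$. Optimal one-pass point estimation of a sparse minimizer goes back to \cite{ANW12}.

Algorithm~\ref{alg:solver} combines three known tools: the recursive gradient estimate of SARAH \cite{NLST17}, truncated means (see \cite{BCL13}), and Donoho's observation that soft thresholding at the noise level never exceeds the signal \cite{Don95}. What is new is to threshold the increments, and the exact representation \eqref{eq:backward} that results.

\paragraph{Time series analysis.}
De-biased estimators for dependent data \cite{ASW23,DJM23} impose weak sparsity or $\ell_1$ conditions on the inverse covariance. Corollary~\ref{cor:ts} removes these conditions under geometric mixing. Its variance estimate is the classical batch means estimate.

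\appendix

\section{Proofs}

The four lemmas used below are stated and proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:solver}}

We have $\sum_kB_k\le n_1$, because $\sum_{k\ge0}\rho^k=\kappa$. For $k\le K$ we have $\rho^k\ge\lambda$, so $\rho^kn_1/\kappa\ge\sqrt{Ln_1}/\kappa\ge1$. Hence $K+1\le n_1$ and
\begin{equation}\label{eq:batch}
\sqrt{L/B_k}\le\sqrt{2\kappa}\,\lambda\,\rho^{-k/2}.
\end{equation}

Let $\Psi(w)=w-\nabla F(w)/\beta$. Its Jacobian has norm at most $\rho$ on $\cC$, so $\Psi$ is $\rho$-Lipschitz there. Let $P=\Pi_\cC\circ\Shr_{\mu/\beta}$. Projection onto $\cC$ is a positive rescaling and preserves signs. The optimality conditions then show that $P$ is the proximal map of $(\mu/\beta)\|\cdot\|_1$ plus the indicator function of $\cC$. In particular $P$ is $1$-Lipschitz, and $w_k=P(u_{k-1})$ for every $k\ge0$.

Put $z_0=\Psi(0)$ and $z_k=\Psi(w_k)-\Psi(w_{k-1})$ for $k\ge1$. Conditionally on the earlier batches, $z_k=d_k-\E[Y_k(X)]/\beta$, and each coordinate of $Y_k(X)$ has $L^2$ norm at most $a_k$. By Lemma~\ref{lem:clip} and a union bound, with probability at least $1-2pn_1e^{-L}$,
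\begin{equation}\label{eq:event}
\|(d_k-D_k/\beta)-z_k\|_\infty\le\tau_k\qquad\text{for all }k\le K .
\end{equation}
The rest of the proof is deterministic. By \eqref{eq:event} and Lemma~\ref{lem:shrink},
\begin{equation}\label{eq:two}
\|u_k-u_{k-1}\|_2\le\|z_k\|_2,\qquad\|u_k-u_{k-1}-z_k\|_\infty\le2\tau_k .
\end{equation}

\emph{The steps contract.} The first inequality in \eqref{eq:two} gives $\|d_{k+1}\|_2\le\|z_k\|_2$. By \eqref{eq:oracle}, $\|z_0\|_2\le\sigma_0/\beta$. For $k\ge1$, $\|z_k\|_2\le\rho\|d_k\|_2$. Therefore
\begin{equation}\label{eq:contract}
\|d_k\|_2\le\rho^{k-1}\sigma_0/\beta\qquad\text{for }1\le k\le K+1 .
\end{equation}

\emph{The errors are summable.} Summing the second inequality in \eqref{eq:two} gives $\|u_K-\Psi(w_K)\|_\infty\le2\sum_k\tau_k$. Define $\xi=\beta(u_K-\Psi(w_{K+1}))$. By \eqref{eq:batch}, \eqref{eq:contract} and $\rho^{K+1}\le\lambda$,
\[
\|\xi\|_\infty\le2\beta\sum_{k=0}^K\tau_k+\beta\rho\|d_{K+1}\|_2\le6\sqrt{2\kappa}\,\lambda\sigma_0\Big(1+\frac\sigma\beta\sum_{k\ge1}\rho^{k/2-1}\Big)+\lambda\sigma_0 .
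\]
The series is at most $3\kappa$, since $\rho\ge1/2$. Also $\sigma\ge\alpha$, by \eqref{eq:oracle} and strong convexity. Hence $\|\xi\|_\infty\le C_0\lambda$.

Finally,
\[
w_{K+1}=P(u_K)=P\big(w_{K+1}-(\nabla F(w_{K+1})-\xi)/\beta\big).
\]
This fixed point equation is the optimality condition for \eqref{eq:backward}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The first call to Algorithm~\ref{alg:solver} has $F=f$, and \eqref{eq:oracle} follows from (A2). Conditionally on $\htheta$, the second call has the objective
\[
F_2(m)=h^{-2}\big[f(\htheta+hm)-f(\htheta)-h\ip{\nabla f(\htheta)}{m}\big]-\ip{v}{m}.
\]
For $\|m\|_2\le2/\alpha$ we have $\|\htheta+hm\|_2\le r+1$. So $\nabla^2F_2(m)=\nabla^2f(\htheta+hm)$ satisfies the required bounds, and \eqref{eq:oracle} holds by (A2) and $g(0;X)=-v$. Theorem~\ref{thm:solver} thus applies to both calls, on an event in $\mathcal F$ of probability at least $1-4pn_1e^{-L}\ge1-2(np)^{-2}$. We work on this event.

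\subsubsection{Proof of \eqref{eq:bias}}

Let $\Delta=\htheta-\ts$. Lemma~\ref{lem:lasso}(b) gives
\begin{equation}\label{eq:pilot}
\|\Delta\|_2\lesssim\sqrt s\,\lambda,\qquad\|\Delta\|_1\lesssim s\lambda .
\end{equation}
Since $\nabla F_2(0)=-v$, Lemma~\ref{lem:lasso}(a) shows that $\mh$ is interior to its ball and that
\begin{equation}\label{eq:dir}
\|\mh\|_2\le\frac1\alpha,\qquad\|\mh\|_1\le\frac2{\alpha\mu},\qquad\|\nabla F_2(\mh)\|_\infty\le\frac{3\mu}2 .
\end{equation}
We have $\nabla F_2(\mh)=\int_0^1\nabla^2f(\htheta+th\mh)\mh\,dt-v$. By (A1),
\begin{equation}\label{eq:zeta}
\nabla F_2(\mh)=H\mh-v+\zeta,\qquad\|\zeta\|_2\le\frac\gamma\alpha\big(\|\Delta\|_2+\lambda\big)\lesssim\sqrt s\,\lambda .
\end{equation}

The last $N$ observations are independent of $\mathcal F$, so the conditional bias is
\begin{equation}\label{eq:b}
\ip{v}{\Delta}-\ip{\mh}{\nabla f(\htheta)}=\ip{v-H\mh}{\Delta}-\ip{\mh}{\nabla f(\htheta)-H\Delta}.
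\end{equation}
By \eqref{eq:pilot}--\eqref{eq:zeta}, its absolute value is at most
\[
\frac{3\mu}2\|\Delta\|_1+\|\zeta\|_2\|\Delta\|_2+\frac\gamma{2\alpha}\|\Delta\|_2^2\lesssim s\lambda\mu .
\]
By (A2), $\ip{\mh}{\nabla\ell(X;\htheta)}$ has conditional $L^3$ norm at most $\sigma(1+2r)/\alpha$. Since $N\ge n/3$, the variance bound follows.

\subsubsection{Proof of \eqref{eq:be}}

We may assume that $\sqrt n\,s\lambda\mu$ is smaller than a suitable constant, since otherwise the claim is trivial. Because $\sqrt n\lambda\ge1$, both $\mu$ and $\sqrt s\lambda$ are then small. From \eqref{eq:dir},
\[
1=\|\nabla F_2(0)\|_\infty\le\|\nabla F_2(\mh)\|_\infty+\beta\|\mh\|_2\le\tfrac32\mu+\beta\|\mh\|_2 ,
\]
so $\|\mh\|_2\ge1/(2\beta)$. By (A2) and (A3), the conditional standard deviation of $\ip{\mh}{\nabla\ell(X;\htheta)}$ is at least $(\nu-\sigma\|\Delta\|_2)\|\mh\|_2\gtrsim1$.

Apply Lemma~\ref{lem:student} conditionally on $\mathcal F$. The left side of \eqref{eq:be} is then $O(n^{-1/2}+\sqrt n\,s\lambda\mu+(np)^{-2})$. The middle term dominates, since $\lambda\mu\gtrsim1/n$. \qed

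\subsection{Proof of Corollary~\ref{cor:linear}}

By \eqref{eq:backward} and \eqref{eq:zeta}, $v+\xi-\zeta-H\mh\in\mu\,\partial\|\mh\|_1$. Also $v-Hm_\mu\in\mu\,\partial\|m_\mu\|_1$, and $m_\mu$ satisfies the first two bounds in \eqref{eq:dir}, by Lemma~\ref{lem:lasso}(a). Monotonicity of the subdifferential gives
\[
\alpha\|\mh-m_\mu\|_2^2\le\ip{\xi-\zeta}{\mh-m_\mu}\lesssim\lambda/\mu+\sqrt s\,\lambda\to0 .
\]
By (A2), the conditional $L^3$ norm of $\ip{\mh}{\nabla\ell(X;\htheta)}-\ip{m_\mu}{\nabla\ell(X;\ts)}$ therefore tends to zero. The bias is $o(n^{-1/2})$ and $N/n\to1$, so the expansion follows from Chebyshev's inequality. Bounded third moments give the limit of $\hsig^2$.

For \eqref{eq:V}, note that $m_\mu$ is feasible and that
\begin{equation}\label{eq:kkt}
V(\mu)=\ip{v}{m_\mu}-\mu\|m_\mu\|_1 .
\end{equation}
For any feasible $m$, the right side is at most $\ip{Hm}{m_\mu}\le(m^\top Hm)^{1/2}V(\mu)^{1/2}$. Finally, $H^{-1}v$ is feasible. \qed

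\subsection{Proof of Proposition~\ref{prop:fail}}

Let $k=\lfloor n^{1-\varepsilon}\rfloor$. Take independent $\omega\sim\mathrm{Bernoulli}(\frac12)$, $z\sim\Norm(0,1)$, $w\sim\Norm(0,I_k)$ and $w'\sim\Norm(0,I_{p-k-1})$. Set
\[
x=\big(z+k^{-1/2}\omega\ip{\mathbf 1}{w},\ \omega w,\ w'\big),\qquad y=(1-2\omega)z .
\]
Then $\E[xy]=0$, so $\ts=0$. The eigenvalues of $H$ are bounded above and below, and $G\succeq H$, so (A1)--(A3) hold. Write $\eta=A\sqrt{\log p/n}$, and note that $\eta\sqrt{k\log n}\to0$. By Bernstein's inequality, $\|\mathbf X^\top\mathbf y\|_\infty<n\eta$ with probability tending to one, and then $\widetilde\theta=0$.

Let $U\in\R^{n\times k}$ have rows $\omega_iw_i^\top$. Let $Q$ be the projection onto its column space, and let $\mathbf z=(z_i)$. The eigenvalues of $U^\top U/n$ tend to $1/2$. We claim that the nodewise LASSO is supported on the columns of $U$, with coefficients
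\[
\pi=k^{-1/2}\mathbf 1+(U^\top U)^{-1}(U^\top\mathbf z-n\eta\mathbf 1).
\]
First, $\|(U^\top U)^{-1}U^\top\mathbf z\|_\infty=O_P(\eta)$. The vector $n(U^\top U)^{-1}\mathbf 1$ has Euclidean norm $O_P(\sqrt k)$, and its law is invariant under rotations fixing $\mathbf 1$. Its $\ell_\infty$ norm is therefore $O_P(\sqrt{\log k})$. So all entries of $\pi$ are positive, with probability tending to one. The corresponding residual is
\[
\mathbf r=(I-Q)\mathbf z+n\eta\,U(U^\top U)^{-1}\mathbf 1 .
\]
It satisfies $U^\top\mathbf r=n\eta\mathbf 1$ and $\|\mathbf r\|_2^2=n(1+o_P(1))$. The remaining columns are standard Gaussian and independent of $\mathbf r$. Their inner products with $\mathbf r$ are thus all smaller than $n\eta$ in absolute value, with probability tending to one. These are the optimality conditions, so the claim holds.

Since $U^\top\mathbf y=-U^\top\mathbf z$,
\begin{align*}
\ip{\mathbf r}{\mathbf y}&=\sum_i(1-2\omega_i)z_i^2+\mathbf z^\top Q\mathbf z-n\eta\,\mathbf z^\top U(U^\top U)^{-1}\mathbf 1=k+O_P(\sqrt n),\\
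\ip{\mathbf r}{\mathbf X_1}&=\ip{\mathbf r}{\mathbf z}+n\eta\sqrt k=n(1+o_P(1)).
\end{align*}
Hence $\htheta_1^{\mathrm d}=(k/n)(1+o_P(1))$. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

If $\spr(\ts)\le s$, Theorem~\ref{thm:main} applies. Otherwise $m^\star=H^{-1}v$ satisfies $\spr(m^\star)\le s$. We work on the same event as before, whose definition did not involve sparsity.

Here $\nabla f(\htheta)=H\Delta$, so the bias \eqref{eq:b} equals $\ip{m^\star-\mh}{H\Delta}$. Lemma~\ref{lem:lasso}(a) gives $\|\htheta\|_2\le\kappa\|\ts\|_2<r$, and hence $\|H\Delta\|_\infty\le\frac32\mu_0$. Since $\nabla F_2(m)=Hm-v$, Lemma~\ref{lem:lasso}(b) gives $\|\mh-m^\star\|_1\lesssim s\lambda$. The bias is therefore $O(s\lambda^2)$.

The moment bound and the lower bound on $\|\mh\|_2$ did not use the sparsity of $\ts$. Under the additional assumption, the conditional standard deviation is at least $\nu\|\mh\|_2$. Lemma~\ref{lem:student} then gives \eqref{eq:be} as before. \qed

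\subsection{Proof of Proposition~\ref{prop:lower}}

The term $n^{-1/2}$ follows by comparing $\ts=0$ with $\ts=ce_1/\sqrt n$, when $H=I$ and the noise has unit variance.

For the other term, write $x=(x_1,w)$. Under $P_\delta$, let $(x_1,y,w)$ be centered Gaussian with identity covariance, except that $\Cov(w,x_1)=\Cov(w,y)=\delta$. Solving the normal equations gives
\[
\ts=\frac{(-\|\delta\|_2^2,\ \delta)}{1-\|\delta\|_2^2},\qquad H^{-1}e_1=\frac{(1,\ -\delta)}{1-\|\delta\|_2^2}.
\]
Let $\delta$ have $s-1$ entries equal to $\sqrt{\log p/(16n)}$, at uniformly random positions, and zeros elsewhere. Then $\|\delta\|_2^2\le1/16$ and $|\ts_1|\gtrsim s\log p/n$, whereas $\ts_1=0$ under $P_0$.

Let $\delta'$ be an independent copy, and let $J$ be the size of the overlap of the two supports. A Gaussian integral shows that the $\chi^2$ divergence of the mixture from $P_0^{\otimes n}$ satisfies
\[
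1+\chi^2=\E\,(1-2\ip{\delta}{\delta'})^{-n}\le\E\,p^{J/4}\le\exp\Big(\frac{s^2p^{1/4}}{p-1}\Big).
\]
The last step compares the hypergeometric variable $J$ with a binomial one. The right side tends to $1$ as $p\to\infty$, and Le Cam's method finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Let $m=m_{\mu'}$. We have $1/(2\beta)\le\|m\|_2\le1/\alpha$ and $\|m\|_1\le2/(\alpha\mu')$. Pass to a subsequence along which $V(\mu')\to V_0>0$ and $m_j\to b$. By \eqref{eq:kkt}, $b\ge V_0$.

Let $P_t$ be the law of the data at $\theta^t=tm/\sqrt n$. Then
\[
\log\frac{dP_t}{dP_0}=\frac t{\sqrt n}\sum_iy_i\ip{m}{x_i}-\frac{t^2}{2n}\sum_i\ip{m}{x_i}^2 ,
\]
so this family is locally asymptotically normal with information $V_0$. The local asymptotic minimax theorem \cite[Theorem 3.11.5]{vdVW96} gives, for every $a>0$,
\begin{equation}\label{eq:lam}
\sup_{I\subset\R\text{ finite}}\ \liminf_n\ \max_{t\in I}P_t\big(\sqrt n|T_n-\theta^t_j|>a\big)\ge\Prob\big(|\Norm(0,b^2/V_0)|>a\big)\ge2\Phi\big(-a/\sqrt{V_0}\big).
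\end{equation}

\emph{Case (a).} For fixed $t$ we have $\spr(\theta^t)\le|t|\,\|m\|_1/\sqrt L=o(s)$. So $\theta^t\in\Theta$ for large $n$, and \eqref{eq:lam} proves the claim.

\emph{Case (b).} The vector $\theta^t$ may have far more than $s$ nonzero entries, so we imitate it by a sparse mixture. Choose $\varepsilon\to0$ with $\varepsilon\mu's\to\infty$. Round each $tm_i$, independently and without bias, to an adjacent multiple of $\varepsilon$. Let $R_i$ be the rounding error, and let $\vartheta=(tm+R)/\sqrt n$. Then
\[
|R_i|\le\varepsilon,\qquad\E R_i^2\le\varepsilon|tm_i|,\qquad\E\|\vartheta\|_0\le|t|\,\|m\|_1/\varepsilon=o(s).
\]
On the support $S$ of $m$ we have $|(v-Hm)_i|=\mu'$. Hence $|S|\le(1+\beta/\alpha)^2/\mu'^2=o(s^2)=o(n)$. It follows that $\vartheta\in\Theta$ with probability tending to one. Also $\sqrt n|\vartheta_j-\theta^t_j|\le\varepsilon$. By \eqref{eq:lam}, it remains to show that the mixture over $\vartheta$ is within $o(1)$ of $P_t$ in total variation.

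Since $|S|=o(n)$, we have $0\prec\mathbf X_S^\top\mathbf X_S\preceq2\beta nI$ with probability tending to one. Given such a design, the least squares estimate on $S$ is sufficient for parameters $\theta$ supported on $S$. After scaling by $\sqrt n$, it can be simulated by adding independent Gaussian noise to $\sqrt n\,\theta_S+\Norm(0,I/(2\beta))$. So it is enough to bound the divergence in this last model, where the coordinates are independent. If $R'$ is an independent copy of $R$, then for large $n$
\[
1+\chi^2=\prod_{i\in S}\E\,e^{2\beta R_iR_i'}\le\prod_{i\in S}\big(1+4\beta^2(\E R_i^2)^2\big)\le\exp\big(4\beta^2\varepsilon^2t^2\|m\|_2^2\big)\to1 .
\]
This proves case (b). \qed

\subsection{Proof of Corollary~\ref{cor:ts}}

We use two standard facts \cite{Rio17}. By Berbee's lemma, $M$ blocks of observations separated by gaps of length $q$ can be coupled with independent copies, with failure probability at most $M\beta_{\mathrm{mix}}(q)$. By Davydov's inequality, functions $Y$ of $X_0$ and $Y'$ of $X_i$ satisfy $|\Cov(Y,Y')|\le C\beta_{\mathrm{mix}}(i)^{1/3}\|Y\|_{L^3}\|Y'\|_{L^3}$. All couplings below fail with total probability $O(n\beta_{\mathrm{mix}}(q))=o(1)$. So we may treat the batches and the final blocks as independent.

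Fix a batch of size $B$ and condition on the earlier ones. Each coordinate of $Y_k(X_i)$ has $L^3$ norm at most $a=a_k$, and is clipped at $c=a\sqrt{B/L}/q$. Since $B\gtrsim\sqrt{nL}$ and $L=o(\sqrt n)$, we have $B\ge q^4L$ for large $n$. The clipping bias is thus at most $a^3/c^2\le a\sqrt{L/B}$.

Cut the batch into pieces of length $q$, the last possibly shorter. Couple the odd pieces with independent copies, and do the same for the even pieces. The sum over a piece is bounded by $a\sqrt{B/L}$ and has variance $O(qa^2)$. Bernstein's inequality bounds the deviation of the batch mean by $Ca\sqrt{L/B}$, with probability at least $1-4e^{-L}$. So \eqref{eq:event} holds with the enlarged thresholds. Everything deduced from it remains valid: the bias is $O(sL/n)$, $\|\Delta\|_2\to0$ and $\|\mh\|_2\asymp1$.

Finally, consider $q$ times a centered block average in the Newton step. By Davydov's inequality and (A2), its variance differs by $o(1)$ from the long-run variance of $\ip{\mh}{\nabla\ell(X_i;\ts)}$. It is therefore bounded above and below. The third absolute moment is $O(q^3)$, and $N'\asymp n/q^2$. Lemma~\ref{lem:student} bounds the Kolmogorov distance by $O(q^4/\sqrt n+sL/\sqrt n)=o(1)$. The variance bound also gives $\hsig/\sqrt{N'}=O_P(n^{-1/2})$. \qed

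\section{Technical lemmas}\label{app:lemmas}

\begin{lemma}[\cite{Don95}]\label{lem:shrink}
If $\|y-z\|_\infty\le\tau$, then $\|\Shr_\tau(y)\|_2\le\|z\|_2$ and $\|\Shr_\tau(y)-z\|_\infty\le2\tau$.
\end{lemma}
\begin{proof}
$\Shr_\tau(y)$ is the point of smallest Euclidean norm in the cube $y+[-\tau,\tau]^p$, and this cube contains $z$.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $Y_1,\dots,Y_B$ be i.i.d.\ real random variables with $\E Y_1^2\le a^2$. Let $\widetilde Y_i$ be $Y_i$ clipped at $\pm c$, where $c=a\sqrt{B/L}$. Then $|B^{-1}\sum_i\widetilde Y_i-\E Y_1|\le3a\sqrt{L/B}$ with probability at least $1-2e^{-L}$.
\end{lemma}
\begin{proof}
We may assume $a>0$. Clipping changes the mean by at most $a^2/c=a\sqrt{L/B}$. For either sign, $Z_i=\pm\widetilde Y_i/c$ lies in $[-1,1]$, so
\[
\E e^{Z_i}\le1+\E Z_i+\E Z_i^2\le\exp(\E Z_i+L/B).
\]
Markov's inequality gives $\Prob(\sum_i(Z_i-\E Z_i)>2L)\le e^{-L}$. Finally, $2Lc/B=2a\sqrt{L/B}$.
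\end{proof}

The next lemma is the usual LASSO argument, applied to a population objective.

\begin{lemma}\label{lem:lasso}
Let $F$ be differentiable and $\alpha$-strongly convex on a convex set $\cC\ni0$. Let $w$ minimize $F-\ip{\xi}{\cdot}+\mu\|\cdot\|_1$ over $\cC$, where $\mu>0$ and $\|\xi\|_\infty\le\mu/2$.
\begin{itemize}
\item[(a)] $\|w\|_2\le\|\nabla F(0)\|_2/\alpha$ and $\|w\|_1\le2\|\nabla F(0)\|_2^2/(\alpha\mu)$. If $w$ is interior to $\cC$, then $\|\nabla F(w)\|_\infty\le3\mu/2$.
\item[(b)] If $w^\star\in\cC$, $\nabla F(w^\star)=0$ and $\spr(w^\star)\le s$, then $d=w-w^\star$ satisfies
\[
\alpha\|d\|_2^2+\mu\|d\|_1\le4s\mu^2/\alpha+4s\mu\sqrt{L/n}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For every $w'\in\cC$, optimality and strong convexity give
\begin{equation}\label{eq:vi}
\alpha\|w-w'\|_2^2+\ip{\nabla F(w')}{w-w'}\le\ip{\nabla F(w)}{w-w'}\le\frac\mu2\|w-w'\|_1+\mu\|w'\|_1-\mu\|w\|_1 .
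\end{equation}
Taking $w'=0$ gives $\alpha\|w\|_2^2+\frac\mu2\|w\|_1\le\|\nabla F(0)\|_2\|w\|_2$, which implies the first two bounds in (a). The third is the subgradient condition at an interior point.

For (b), split the coordinates according to whether $|w^\star_j|>\sqrt{L/n}$. This gives
\[
\|w^\star\|_1-\|w\|_1+\|d\|_1\le2\sum_j\min\{|w^\star_j|,|d_j|\}\le2\sqrt s\|d\|_2+2s\sqrt{L/n}.
\]
Insert this in \eqref{eq:vi} with $w'=w^\star$, and use $2\mu\sqrt s\|d\|_2\le\frac\alpha2\|d\|_2^2+2s\mu^2/\alpha$.
\end{proof}

\begin{lemma}\label{lem:student}
Let $Y_1,\dots,Y_N$ be i.i.d.\ with mean $b$, variance $\varsigma^2>0$ and $\E|Y_1-b|^3=M\varsigma^3$. Let $\bar Y$ and $\hsig^2$ be their sample mean and variance. For an absolute constant $C$,
\[
\sup_t\big|\Prob(\sqrt N\,\bar Y/\hsig\le t)-\Phi(t)\big|\le C\big(M/\sqrt N+\sqrt N|b|/\varsigma\big).
\]
\end{lemma}
\begin{proof}
For $b=0$ this is the theorem of Bentkus and G\"otze \cite{BG96}. In general, apply the von Bahr--Esseen inequality with exponent $3/2$ to the variables $(Y_i-b)^2-\varsigma^2$, and Chebyshev's inequality to $\bar Y-b$. Together they give $\Prob(\hsig<\varsigma/2)\le CM/\sqrt N$. Outside this event, the statistic differs from its centered version by at most $2\sqrt N|b|/\varsigma$. The claim follows because $\Phi$ is Lipschitz.
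\end{proof}

\end{document}
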